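# The Population Risk of Minimum-Distortion Model Compression: Exact Tradeoffs and a √n Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Model compression usually aims at the representable model with the smallest empirical risk. We determine when this rule improves the population risk, allowing any storage format but no knowledge of the true weights. We first show that the rule mainly moves generalization error around the parameter space; in a Gaussian model, the decrease in generalization error is the Laplacian of the distortion. We then prove that, in smooth learning problems with $n$ samples, matching the uncompressed model throughout a parameter set takes $(\rho/2+o(1))\sqrt n$ nats per weight, where $\rho$ is the inradius of the set in the information metric. For high-dimensional linear regression, we find the minimax population risk of the rule in closed form at every rate and every signal-to-noise ratio $B$. Its break-even rate equals the information-theoretic optimum if and only if $B\le1+\sqrt3$. Beyond that point it grows like $B/4$, whereas the optimum is $\ln B$. In both settings, adding a penalty to the compression objective restores a logarithmic rate.

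## 1. Introduction

Trained models are commonly quantized or pruned before deployment. One fixes a storage format and searches for a model in that format whose training loss is as small as possible. Second-order pruning (Hassibi & Stork, 1993), Hessian-weighted $K$-means (Choi et al., 2016) and OPTQ (Frantar et al., 2023) are approximate solvers for versions of this problem. We call its exact solution *minimum-distortion compression*.

Compressed models sometimes have a smaller test loss than the originals. Bu, Gao, Zou and Veeravalli (2019) proposed an explanation: compression raises the empirical risk but lowers the generalization error, and the second effect may be the larger one. They bounded the two effects by mutual information and rate distortion theory, and recommended designing compressors with both in mind.

Upper bounds cannot decide which effect is larger. Moreover, the compressor behind their distortion bound for linear regression uses the true weights. Two questions therefore remain. At what rates does minimum-distortion compression improve the population risk when the true weights are unknown? How much is lost by attending to the empirical risk alone?

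### 1.1 Contributions

We answer both questions with matching upper and lower bounds. The lower bounds hold for every format.

We first prove a conservation law (Theorems 1 and 2). After smooth averaging over the true weights, the decrease in generalization error is negligible compared with the distortion. An improvement throughout a region requires the distortion to fall exponentially toward the interior of the region, and this is expensive in bits.

For smooth, possibly nonconvex losses in fixed dimension, the cost is $(\rho/2+o(1))\sqrt n$ nats per weight. Even with unlimited rate, the largest uniform improvement is $e^{-(\rho+o(1))\sqrt n}$ (Theorem 3).

For high-dimensional linear regression, we find the entire tradeoff between rate and worst-case population risk (Theorem 4). Minimum-distortion compression is an optimal regularizer when the trained model is very noisy, and a poor one when the model is accurate. At $B=100$ it needs 38.8 bits per weight to break even, although 6.6 bits are enough for other compressors.

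Finally, penalized compression needs only $O(\ln n)$ and $\ln B$ nats per weight in the two settings (Theorem 5). The recommendation of Bu et al. is thus supported by an exponential separation in the number of bits.

### 1.2 Related Works

The closest result is the quantized version of Pinsker's (1980) theorem due to Zhu & Lafferty (2014), in which the encoder is unrestricted. Saha et al. (2022) pose least squares over a codebook as the quantization problem for linear models. Their lower bounds are also for unrestricted encoders, and their algorithms estimate first and quantize afterwards. Theorem 4 gives the exact performance of least squares over the best codebook.

Donoho (2002), Kipnis et al. (2016) and Kipnis & Reeves (2020) compute estimation errors for rate-distortion-optimal or random spherical codes. Optimizing a codebook for a prescribed encoding rule is a mismatched coding problem in the sense of Lapidoth (1997). George & Saab (2026) bound the out-of-sample discrepancy between a model and its OPTQ quantization.

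Least squares over a *given* set can be suboptimal (Chatterjee, 2014; Aolaritei et al., 2025), and sparse estimators can have large maximal risk (Leeb & Pötscher, 2008). Here the set itself is optimized.

We use several existing tools. The identity in Theorem 1 is Stein's (1981) formula for a metric projection, a subject studied by Hansen & Sokol (2014). The exponential weights in our converse are modeled on Agmon (1982). High-resolution random codebooks go back to Zador (1982). Theorem 5 uses standard shrinkage arguments (Levit, 1980; Bickel, 1981; Zhu & Lafferty, 2014) and is included for comparison. The main new results are Theorems 3 and 4.

## 2. Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, $x^+=\max\{x,0\}$, and $\Delta$ for the Laplacian. Rates are in nats unless stated otherwise. Positive constants $c,C$ may change from line to line.

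### 2.1 Generalization Error and Distortion

The training set $S$ consists of $n$ samples from a distribution indexed by the true weights $\theta\in\mathcal W\subseteq\mathbb R^d$. Let $L_S(w)$ and $L(w,\theta)$ be the empirical and population risks, and let $W$ minimize $L_S$ over $\mathcal W$.

**Definition 1.** A *codebook* is a nonempty closed set $\mathcal C\subseteq\mathcal W$, possibly random but independent of $S$. It has *size* $M$ if it has at most $M$ points almost surely. *Minimum-distortion compression* returns
$$\hat W\in\arg\min_{w\in\mathcal C}L_S(w).$$

The codebook is the set of all models that the format can represent, so learned scales, centers and sparsity patterns are allowed. For $K$-means weight sharing, it is the set of vectors with at most $K$ distinct entries. Random codebooks cover dithering and random rotations.

With $\mathrm{gen}_\theta(W)=\mathbb E[L(W,\theta)-L_S(W)]$, define
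$$D(\theta)=\mathbb E[L_S(\hat W)-L_S(W)],\qquad G(\theta)=\mathrm{gen}_\theta(W)-\mathrm{gen}_\theta(\hat W).$$
Here $D$ is the distortion of Bu et al., and $G$ is the decrease in generalization error. The change in population risk is
$$\mathcal E(\theta)=\mathbb E[L(\hat W,\theta)-L(W,\theta)]=D(\theta)-G(\theta).$$

### 2.2 Review of Rate Distortion Bounds

**Lemma 1** (Cover & Thomas, 2006). *If $V\sim\mathcal N(m,u^2I_d)$ is independent of a codebook of size $M$, then $\mathbb E\,\mathrm{dist}(V,\mathcal C)^2\ge du^2M^{-2/d}$.*

The next result is our benchmark.

**Lemma 2** (Zhu & Lafferty, 2014). *Let $W\sim\mathcal N(\theta,I_d)$ with $|\theta|^2\le dB$. Over all estimators taking at most $e^{dR}$ values, the minimax value of $\mathbb E|\hat W-\theta|^2/d$ has lower limit, as $d\to\infty$, at least*
$$\mathcal R_0(B,R)=\frac{B}{1+B}+\frac{B^2}{1+B}e^{-2R}.$$

They also give a matching code. The case $R=\infty$ is Pinsker's bound.

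## 3. Compression Relocates Generalization Error

In this section, we show that $G$ is governed by the variation of $D$ with the true weights. All proofs are in the appendices.

### 3.1 An Exact Identity for the Gaussian Model

After a linear change of coordinates and a rescaling of the loss, fixed-design linear regression with Gaussian noise becomes
$$W\sim\mathcal N(\theta,I_d),\qquad L_S(w)-L_S(W)=|w-W|^2,\qquad L(w,\theta)-L(\theta,\theta)=|w-\theta|^2. \tag{1}$$

**Theorem 1.** *In model (1), let $\mathcal C$ have size $M\le\infty$ and $\mathbb E\,\mathrm{dist}(0,\mathcal C)^2<\infty$. Then*
$$G=\Delta D.$$
*Suppose that $\mathcal E\le-\gamma\le0$ on the closure of a bounded open set $\Theta$. Let $\tau$ be the exit time from $\Theta$ of a standard Brownian motion started at $\theta\in\Theta$. Then*
$$\gamma+dM^{-2/d}\le\gamma+D(\theta)\le4d\,\mathbb E e^{-\tau/2}.$$
*If $\mathcal E\le0$ on all of $\mathbb R^d$, then $\mathcal C=\mathbb R^d$ almost surely.*

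Thus minimum-distortion compression has no Stein phenomenon in any dimension.

**Remark 1.** The codebooks of $K$-means, pruning and low-rank factorization are cones. After a uniformly random rotation, any closed cone other than $\mathbb R^d$ satisfies $\mathbb E\,\mathrm{dist}(x,\mathcal C)^2=\kappa|x|^2$ for some $\kappa>0$. Theorem 1 then gives $\mathcal E(\theta)=\kappa(|\theta|^2-d)$. Such a format improves the population risk exactly when $W$ is worse than the zero model.

### 3.2 A Conservation Law for Smooth Models

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, and $\Theta\subset\operatorname{int}\mathcal W$ is compact with nonempty interior. The samples are $Z_i=T(\theta,\omega_i)$, where the $\omega_i$ are i.i.d. with a law that does not depend on $\theta$. The loss $\ell$ satisfies the following.

1. The map $(w,\theta)\mapsto\ell(w,T(\theta,\omega))$ is $C^4$ near $\mathcal W^2$. Its $C^4(\mathcal W^2)$ norm $K(\omega)$ satisfies $\mathbb Ee^{cK}<\infty$ for some $c>0$.
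2. For every $\theta\in\mathcal W$, the unique minimizer of $L(\cdot,\theta)$ on $\mathcal W$ is $\theta$, and the gradient vanishes there.
3. The matrices $H(\theta)=\partial_w^2L(\theta,\theta)$ and $V(\theta)=\mathrm{Cov}_\theta[\partial_w\ell(\theta,Z)]$ are positive definite for every $\theta\in\mathcal W$.

The Gaussian linear model of Bu et al., with weights restricted to $\mathcal W$, satisfies this assumption. So does smooth, identifiable, nondegenerate nonlinear least squares with bounded inputs and additive sub-Gaussian noise.

**Theorem 2.** *Under Assumption 1, fix $\pi\in C_c^1(\operatorname{int}\Theta)$. There are constants $c,C$ such that, for all large $n$ and every codebook,*
$$\Big|\int\pi(\theta)G(\theta)\,d\theta\Big|\le Cn^{-1/8}\int_\Theta D(\theta)\,d\theta+Ce^{-cn^{3/4}}.$$

In this averaged sense, the whole increase in empirical risk passes to the population risk.

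## 4. The Rate Needed for Population Risk Improvement

Theorem 2 leaves room for a uniform improvement only when the distortion is very unevenly distributed. We now determine the exact cost of such an improvement.

Let $\Gamma=H^{-1}VH^{-1}$ be the asymptotic covariance of $\sqrt n(W-\theta)$. Let $\mathrm{dist}_\Gamma$ be the Riemannian distance on $\mathcal W$ with metric tensor $\Gamma^{-1}$, and put
$$\rho=\max_{\theta\in\Theta}\mathrm{dist}_\Gamma(\theta,\mathcal W\setminus\Theta).$$
For maximum likelihood in a regular model, $\rho$ is the Fisher–Rao inradius of $\Theta$.

Let $M_n$ be the smallest size of a codebook for which minimum-distortion compression has $\mathcal E\le0$ on $\Theta$. Let $\gamma_n$ be the supremum of $\inf_\Theta(-\mathcal E)$ over all codebooks, finite or not.

**Theorem 3.** *Under Assumption 1,*
$$\lim_{n\to\infty}\frac{\ln M_n}{d\sqrt n}=\frac\rho2,\qquad\lim_{n\to\infty}\frac{\ln\gamma_n}{\sqrt n}=-\rho.$$

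For example, consider linear regression with input covariance $\Sigma$, noise variance $\sigma^2$ and $\Theta=\{|\theta|_\Sigma\le r\}$. The break-even rate is asymptotic to $r\sqrt n/(2\sigma)$ nats per weight.

**Remark 2.** The theorem concerns improvement. A fine grid with $O(\ln n)$ nats per weight makes the harm polynomially small, but it cannot remove the harm throughout $\Theta$.

**Remark 3.** Some continuity of the data is necessary. The empirical mean of Bernoulli samples takes $n+1$ values and can be stored exactly.

## 5. High-Dimensional Linear Regression

When the dimension grows with $n$, the estimation error can be comparable to the signal, and the effect of compression on the excess risk is of first order. In this regime we obtain the full tradeoff.

### 5.1 Compressed Linear Model

We consider
$$W=\theta+\xi,\qquad|\theta|^2\le dB,\qquad d\to\infty. \tag{2}$$
The law of $\xi$ is spherically symmetric and does not depend on $\theta$, with $\mathbb E|\xi|^2=d$ and $|\xi|/\sqrt d\to1$ in probability. The *normalized risk* of $\hat W$ is $\mathbb E|\hat W-\theta|^2/d$, so that of $W$ is 1.

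Model (1) is a special case. So is least squares with inputs $\mathcal N(0,\Sigma)$, Gaussian noise and $n-d\to\infty$. Indeed, $\Sigma^{1/2}(W-\theta)$ is then spherically symmetric, with squared norm distributed as $\sigma^2\chi^2_d/\chi^2_{n-d+1}$, and rescaling gives (2). In both cases, $B$ bounds the ratio of the signal power to the excess risk of the trained model.

We allow approximate minimization. A *minimum-distortion sequence of rate $R\in(0,\infty]$* consists of codebooks of size $e^{dR}$ and outputs $\hat W\in\mathcal C$ such that
$$\sup_{|\theta|^2\le dB}\mathbb E\big[|\hat W-W|^2-\mathrm{dist}(W,\mathcal C)^2\big]=o(d). \tag{3}$$
For a fixed design, this is approximate minimization of $L_S$. For a random design, it is quantization weighted by the population Hessian.

### 5.2 Risk-Rate Function for the Linear Model

Put
$$\varepsilon=e^{-2R},\qquad b=\sqrt{1+B},\qquad t_0=\frac{B^2}{1+B},\qquad g(t)=\frac{e^{(t-t_0)/2}}{2(1+B)}.$$
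Define
$$\mathcal R(B,R)=\mathcal R_0(B,R)+\begin{cases}\dfrac{\big(((1-\varepsilon)\sqrt{t_0}-b/2)^+\big)^2}{1-\varepsilon},&t_0\le1,\\[3mm]\displaystyle\int_1^{t_0}(g(t)-\varepsilon)^+dt+\frac{\big((g(1)-\varepsilon)^+\big)^2}{1-\varepsilon},&t_0>1.\end{cases} \tag{4}$$

**Theorem 4.** *Let $B>0$ and $R\in(0,\infty]$. Every minimum-distortion sequence of rate $R$ satisfies*
$$\liminf_{d\to\infty}\ \sup_{|\theta|^2\le dB}\frac{\mathbb E|\hat W-\theta|^2}{d}\ge\mathcal R(B,R).$$
*There are codebooks of size $e^{dR}$ for which the supremum converges to $\mathcal R(B,R)$.*

**Corollary 1.** *We have $\mathcal R(B,R)<1$ if and only if $R>R_*(B)$, where*
$$R_*(B)=\begin{cases}(\ln B)^+,&B\le1+\sqrt3,\\[1mm]\dfrac{B^2}{4(1+B)}+\dfrac12\ln\big(2(1+B)\big)-\dfrac12,&B>1+\sqrt3.\end{cases}$$
*In the second case $R_*(B)>\ln B$. Moreover, least squares over a suitably chosen closed set attains Pinsker's bound if and only if $B\le1$.*

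For comparison, $\mathcal R_0(B,R)<1$ if and only if $R>(\ln B)^+$.

### 5.3 Evaluation

The table evaluates these formulas. The last two columns give the largest fraction of the excess risk of $W$ that can be removed uniformly over the ball, at any rate.

| $B$ | Break-even bits per weight, any encoder | Break-even bits per weight, minimum distortion | Largest gain, any encoder | Largest gain, minimum distortion |
|---|---|---|---|---|
| 2 | 1.00 | 1.00 | 0.33 | 0.26 |
| 5 | 2.32 | 2.57 | 0.17 | 0.034 |
| 10 | 3.32 | 4.79 | 0.091 | $1.6\times10^{-3}$ |
| 30 | 4.91 | 12.7 | 0.032 | $2.6\times10^{-8}$ |
| 100 | 6.64 | 38.8 | 0.0099 | $5\times10^{-24}$ |

These results are consistent with the simulation of Bu et al. There, the true weights were chosen close to two cluster centers, and hence close to the $K$-means codebook.

## 6. Quantization with a Penalty

No choice of codebook avoids the preceding costs, but a change of objective does.

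**Theorem 5.**

*(a) Under Assumption 1, there is a smooth function $P$ such that minimizing $L_S(w)+P(w)/n$ over $\mathcal W\cap n^{-2}\mathbb Z^d$ gives $\mathcal E\le-cn^{-2}$ on $\Theta$ for all large $n$. This uses $2\ln n+O(1)$ nats per weight.*

*(b) In model (2), there are codebooks of size $e^{dR}$ over which minimizing $|w-W|^2+|w|^2/B$ gives a worst-case normalized risk converging to $\mathcal R_0(B,R)$.*

The penalty in (b) plays the role that Bu et al. intended for their diameter regularizer, although it is a different penalty.

## 7. Conclusion

We have determined when minimizing the distortion improves the population risk uniformly over the unknown weights. It does so at the optimal rate when the trained model is noisy. When the model is accurate, it needs exponentially more bits than penalized compression, and the available gain is exponentially small.

Our constructions use random codebooks and are not computationally efficient. The results do not cover singular or overparameterized networks. They also do not cover weighting by the empirical Hessian of a random design when $d$ is proportional to $n$.

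## A. Proof of Theorem 1

The function $f=\mathrm{dist}(\cdot,\mathcal C)^2$ is locally Lipschitz, and $\nabla f(W)=2(W-\hat W)$ almost surely. Hence
$$|\hat W-\theta|^2-|W-\theta|^2=f(W)-(W-\theta)\cdot\nabla f(W).$$
We have $D=\mathbb Ef(W)$ and $\nabla D=\mathbb E\nabla f(W)$. Differentiating the Gaussian density gives $\Delta D=\mathbb E[(W-\theta)\cdot\nabla f(W)]$. Thus $\mathcal E=D-\Delta D$, which is the identity.

Wherever $\mathcal E\le-\gamma$, we have $\Delta(D+\gamma)\ge D+\gamma$. At such points we also have
$$D\le2\mathbb E|\hat W-\theta|^2+2d\le4d-2\gamma.$$
Let $\beta_t$ be the Brownian motion. By Itô's formula, $e^{-t/2}(D(\beta_t)+\gamma)$ stopped at $\tau$ is a bounded submartingale. Optional stopping gives the upper bound, and Lemma 1 gives the lower bound.

If $\mathcal E\le0$ everywhere, let $\Theta$ increase to $\mathbb R^d$. Then $D=0$, so the closed set $\mathcal C$ is almost surely $\mathbb R^d$. ∎

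## B. Proof of Theorem 2

We first set up expansions that are also used for Theorems 3 and 5. Throughout, $n$ is large. Fix a compact convex set $\mathcal W_0\subset\operatorname{int}\mathcal W$ whose interior contains $\Theta$. We couple the training sets for all $\theta$ by writing
$$\Lambda(w,\theta)=\frac1n\sum_{i=1}^n\ell(w,T(\theta,\omega_i)).$$

Let $\delta=n^{-1/8}$, and let $\mathcal A$ be the event $\|\Lambda-L\|_{C^3(\mathcal W^2)}\le\delta$. It depends on neither $\theta$ nor $\mathcal C$. Except with probability $e^{-cn}$, we have $n^{-1}\sum_iK(\omega_i)\le2\mathbb EK$, and then the derivatives of $\Lambda-L$ up to order three are $C$-Lipschitz. Bernstein's inequality on a net of mesh $c\delta$ therefore gives
$$\mathbb P(\mathcal A^c)\le e^{-cn^{3/4}}. \tag{5}$$

By compactness, $L(w,\theta)-L(\theta,\theta)\ge c|w-\theta|^2$ on $\mathcal W^2$. Differentiating $\partial_wL(\theta,\theta)=0$ gives $\partial_\theta\partial_wL(\theta,\theta)=-H(\theta)$.

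Regard the following quantities as functions of $\theta$:
$$\xi=W-\theta,\qquad u=\hat W-W,\qquad a=\partial_wL(W,\theta),$$
$$f=\Lambda(\hat W,\theta)-\Lambda(W,\theta),\qquad\mathcal X=L(\hat W,\theta)-L(W,\theta).$$
Thus $D=\mathbb Ef$ and $\mathcal E=\mathbb E\mathcal X$. Also define
$$f_{\mathcal C}(x)=\min_{w\in\mathcal C}L(w,x)-L(x,x),\qquad\zeta(x)=-\sqrt n\,H(x)^{-1}\partial_w\Lambda(x,x).$$

**Lemma 3.** *The following hold on $\mathcal A$, uniformly in $\theta\in\mathcal W_0$ and in the codebook.*

*(a) The minimizer $W$ is unique and $C^2$ in $\theta$, with $\xi=O(\delta)$ and $\nabla\xi=O(\delta)$. Both for $x=\theta$ and for $x=W$, we have $\sqrt n\,\xi=\zeta(x)+O(\delta|\zeta(x)|)$.*

*(b) We have $\Lambda(w,\theta)-\Lambda(W,\theta)\ge c|w-W|^2$ on $\mathcal W$, and $f=(1+O(\delta))f_{\mathcal C}(W)$.*

*(c) We have $\mathcal X=(1+O(\delta))f+a\cdot u$, where $a=H(\theta)\xi+O(|\xi|^2)$.*

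*(d) There is a vector field $v=\xi+O(\delta|\xi|)$ such that, for every $\pi\in C_c^1(\operatorname{int}\Theta)$,*
$$\int\pi\mathcal X\,d\theta=\int f\big[(1+O(\delta))\pi+v\cdot\nabla\pi\big]\,d\theta. \tag{6}$$

*Proof.* (a) Any minimizer satisfies
$$c|\xi|^2\le(L-\Lambda)(W,\theta)-(L-\Lambda)(\theta,\theta)\le C\delta|\xi|.$$
So $\xi=O(\delta)$, and local strong convexity gives uniqueness. By the implicit function theorem, $W$ is $C^2$ with Jacobian $I+O(\delta)$. Expanding $0=\partial_w\Lambda(W,\theta)$ about $(x,x)$, for either choice of $x$, gives
$$0=\partial_w\Lambda(x,x)+(H(x)+O(\delta))\xi.$$

(b) The functions $\Lambda(\cdot,\theta)-\Lambda(W,\theta)$ and $L(\cdot,W)-L(W,W)$ vanish at $W$ together with their gradients. Their Hessians differ by $O(\delta)$ throughout $\mathcal W$. The second function is at least $c|\cdot-W|^2$, so the ratio of the two is $1+O(\delta)$.

(c) Expand $(L-\Lambda)(\cdot,\theta)$ about $W$, where its gradient is $a$. The remainder is $O(\delta|u|^2)$, which is $O(\delta f)$ by (b). The formula for $a$ is a Taylor expansion about $\theta$.

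(d) The function $f$ is Lipschitz in $\theta$. By the envelope theorem, at almost every $\theta$ and for any choice of minimizer,
$$\nabla f=\partial_\theta\Lambda(\hat W,\theta)-\partial_\theta\Lambda(W,\theta)=Nu+O(|u|^2).$$
Here $N=\partial_\theta\partial_w\Lambda(W,\theta)=-H(\theta)+O(\delta)$. Put $v=-N^{-\top}a$. Then $v=\xi+O(\delta|\xi|)$ and $a\cdot u=-v\cdot\nabla f+O(\delta f)$.

We have $a=O(\delta)$, $\nabla N=O(1)$ and $\nabla a=H-H+O(\delta)=O(\delta)$. Hence $\operatorname{div}v=O(\delta)$. Substitute in (c) and integrate by parts. ∎

By (6), $|\int\pi(f-\mathcal X)|\le C\delta\int_\Theta f$ on $\mathcal A$. Off $\mathcal A$, use $|\mathcal X|\le C$, $f\le2n^{-1}\sum_iK(\omega_i)$, the Cauchy–Schwarz inequality and (5). Taking expectations proves Theorem 2. ∎

## C. Proof of Theorem 3

Both directions depend on the sign change of $k(s)=(1-s)e^{s/2}$ at $s=1$.

**Lemma 4.** *Write $\zeta=\zeta(x)$. Uniformly in $x\in\mathcal W_0$ and in $p$ from a bounded subset of $\mathbb R^d$,*
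$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,e^{-p\cdot\zeta+O(\delta|\zeta|)}\big(1+p\cdot\zeta+O(\delta)(1+|\zeta|)\big)\Big]=k\big(|p|^2_{\Gamma(x)}\big)+o(1).$$

*Proof.* The vector $\zeta$ is a normalized sum of i.i.d. centered vectors with covariance $\Gamma(x)$ and norm at most $CK(\omega_i)$. By Taylor expansion, its moment generating function and the gradient of that function converge to those of $\mathcal N(0,\Gamma(x))$, uniformly in $x$ and on bounded sets.

In particular, $\mathbb Ee^{C|\zeta|}=O(1)$ for each fixed $C$. Removing the indicator and the $O(\cdot)$ terms therefore changes the expectation by $o(1)$. For a Gaussian vector, the remaining expectation equals $k(|p|_\Gamma^2)$. ∎

### C.1 Converse

Fix $\eta\in(0,\rho)$. The function $\chi=\mathrm{dist}_\Gamma(\cdot,\mathcal W\setminus\Theta)$ satisfies $|\nabla\chi|_\Gamma\le1$ almost everywhere. Mollify $(1-\eta')(\chi-\eta')^+$ for a small $\eta'>0$. Since $\Gamma$ is continuous, this yields $0\le\psi\in C_c^\infty(\operatorname{int}\Theta)$ with
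$$\sup|\nabla\psi|_\Gamma<1,\qquad\psi\ge\rho-\eta\ \text{ on some ball }U\subset\Theta.$$

Apply (6) with $\pi=e^{\sqrt n\psi}-1$. On $\mathcal A$, the map $\theta\mapsto W$ is injective on $\mathcal W_0$, has Jacobian determinant $1+O(\delta)$, and sends $\operatorname{supp}\psi$ into $\Theta$. Its image contains $\Theta$, because for $x\in\Theta$ the map $\theta\mapsto x-\xi(\theta)$ is a contraction of $\mathcal W_0$. Since $f=O(1)$ on $\mathcal A$,
$$\int\pi\mathcal X=\int_{W^{-1}(\Theta)}fe^{\sqrt n\psi}\big(1+O(\delta)+\sqrt n\,v\cdot\nabla\psi\big)\,d\theta+O(1).$$

Change variables to $x=W(\theta)$, and write $p=\nabla\psi(x)$ and $\zeta=\zeta(x)$. By Lemma 3, the last integral equals
$$\int_\Theta f_{\mathcal C}(x)e^{\sqrt n\psi(x)}\,e^{-p\cdot\zeta+O(\delta|\zeta|)}\big(1+p\cdot\zeta+O(\delta)(1+|\zeta|)\big)\,dx.$$
The function $f_{\mathcal C}$ is nonnegative and independent of the data. Also, $k(|p|^2_\Gamma)$ is bounded below by a positive constant. By (5), the event $\mathcal A^c$ contributes $o(1)$ to $\int\pi\mathcal E$. Lemma 4 now gives
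$$\int\pi\mathcal E\ge c\int_\Theta\mathbb Ef_{\mathcal C}(x)\,e^{\sqrt n\psi(x)}\,dx-C.$$

If $\mathcal E\le-\gamma\le0$ on $\Theta$, it follows that
$$\gamma+\int_U\mathbb E\,\mathrm{dist}(x,\mathcal C)^2\,dx\le Ce^{-(\rho-\eta)\sqrt n}. \tag{7}$$
For a codebook of size $M$, the integral is at least $cM^{-2/d}$, because $M$ balls of radius $cM^{-1/d}$ cover at most half of $U$. Letting $\eta\to0$ proves the lower bound on $M_n$ and the upper bound on $\gamma_n$.

### C.2 Achievability

We construct a codebook whose distortion is a sum of exponentials. The terms that dominate at any point of $\Theta$ will be steep enough to make $k$ negative.

**Lemma 5.** *For every $\rho'>\rho$, there are nonnegative quadratic functions $\psi_1,\dots,\psi_J$ and a constant $\kappa>0$ with the following properties. First, $\min_j\psi_j\le\rho'$ on $\mathcal W$. Second, if $x\in\Theta$ and $\psi_j(x)\le\min_i\psi_i(x)+\kappa$, then $|\nabla\psi_j(x)|^2_{\Gamma(x)}\ge1+\kappa$.*

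*Proof.* Let $\Theta'$ be a small open neighborhood of $\Theta$, and let $\chi=\mathrm{dist}_\Gamma(\cdot,\mathcal W\setminus\Theta')$. By compactness, $\max\chi\to\rho$ as $\Theta'$ shrinks to $\Theta$. So we may fix $\Theta'$ and $\eta>0$ with $(1+\eta)\max\chi<\rho'$. For $z\in\mathcal W$ and a small $\alpha>0$, put
$$\psi_z(x)=(1+\eta)\Big(\chi(z)+\frac{|x-z|^2}{2\alpha}\Big).$$

Let $x\in\Theta$, and let $z$ minimize $\psi_z(x)$. Since $\chi$ is Lipschitz, $|x-z|\le C\alpha$, so $z\in\Theta'$. With $p=(x-z)/\alpha$, minimality gives
$$\chi(z')\ge\chi(z)+p\cdot(z'-z)-\frac{|z'-z|^2}{2\alpha}\qquad\text{for all }z'\in\mathcal W.$$
Along a shortest path from $z$ to $\mathcal W\setminus\Theta'$, the function $\chi$ decreases at unit speed. Hence $|p|_{\Gamma(z)}\ge1$. For small $\alpha$, continuity of $\Gamma$ gives $|\nabla\psi_z(x)|^2_{\Gamma(x)}\ge1+\eta$.

By compactness, there is $\kappa\in(0,\eta/2)$ such that $|\nabla\psi_z(x)|^2_{\Gamma(x)}\ge1+\eta/2$ whenever $x\in\Theta$ and $\psi_z(x)\le\min_{z'}\psi_{z'}(x)+2\kappa$. Decrease $\kappa$ so that $(1+\eta)\max\chi+\kappa\le\rho'$. Finally, choose a finite net $\{z_j\}$ such that $\min_j\psi_{z_j}\le\min_z\psi_z+\kappa$ on $\mathcal W$. Since $\min_z\psi_z\le(1+\eta)\chi$, both properties hold. ∎

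Set
$$F=\frac1{Jn^2}\sum_{j=1}^Je^{-\sqrt n\psi_j}.$$
Let $\mathcal C$ consist of a Poisson process on $\mathcal W$ with intensity $F^{-d/2}$, together with one fixed boundary point of $\mathcal W$. Note that $F\le n^{-2}$, $\nabla\ln F=O(\sqrt n)$ and $\nabla^2\ln F=O(n)$.

**Lemma 6.** *Let $\theta\in\Theta$, fix data in $\mathcal A$, and put $\hat H=\partial_w^2\Lambda(W,\theta)$. Then*
$$\mathbb E_{\mathcal C}f=(\mu+O(1/n))F(W),\qquad\mathbb E_{\mathcal C}u=-\mu\hat H^{-1}\nabla F(W)+O(F(W)),$$
*where $\mu=c_d(\det\hat H)^{1/d}$ and $c_d>0$ depends only on $d$.*

*Proof.* Put $h=\sqrt{F(W)}\le1/n$ and $\beta=-\frac d2\nabla\ln F(W)$, and write points as $W+hy$. For $|y|\le Ch^{-1/4}$, the intensity in the variable $y$ is
$$\lambda(y)=1+h\beta\cdot y+O(nh^2|y|^2)=1+h\beta\cdot y+O(h|y|^2).$$
The rescaled objective is
$$Q(y)=h^{-2}\big[\Lambda(W+hy,\theta)-\Lambda(W,\theta)\big]=\tfrac12|y|_{\hat H}^2\big(1+O(h|y|)\big),$$
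and $Q(y)\ge c|y|^2$ throughout its domain.

On $|y|\le h^{-1/4}$, the selected point has density $\lambda(y)e^{-m(y)}$, where $m(y)$ is the integral of $\lambda$ over $\{Q<Q(y)\}$. Let $m_0(y)$ be the volume of the ellipsoid $\{y':|y'|_{\hat H}\le|y|_{\hat H}\}$. The sublevel set lies between the dilations of this ellipsoid by the factors $1\pm Ch|y|$. The linear term of $\lambda$ integrates to zero over the ellipsoid. Therefore
$$m(y)=m_0(y)\big(1+O(h)(1+|y|^2)\big),$$
and the density is
$$(1+h\beta\cdot y)e^{-m_0(y)}+O\big(he^{-c|y|^d}\big).$$

The selected point has $|y|>h^{-1/4}$ with probability at most $\exp(-ch^{-d/4})$, and always has $|y|\le C/h$. This event contributes $O(h)$ to the first two moments of $y$.

The function $e^{-m_0}$ is a centered elliptical probability density. Its covariance is $(2\mu/d)\hat H^{-1}$, where
$$\mu=\int\tfrac12|y|^2_{\hat H}\,e^{-m_0(y)}dy=c_d(\det\hat H)^{1/d}.$$
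Hence $\mathbb EQ(y)=\mu+O(h)$ and $\mathbb Ey=h(2\mu/d)\hat H^{-1}\beta+O(h)$. The claims follow from $f=h^2Q(y)$ and $u=hy$. ∎

We now combine Lemmas 3(c) and 6, using $\hat H^{-1}a=\xi+O(\delta|\xi|)$. With $\mu_\theta=c_d(\det H(\theta))^{1/d}$ and $\zeta=\zeta(\theta)$, we obtain on $\mathcal A$
$$\mathbb E_{\mathcal C}\mathcal X=\mu_\theta\big[F(W)-\xi\cdot\nabla F(W)+O(\delta)(1+|\zeta|)F(W)\big].$$
Expand each $\psi_j$ about $\theta$ and apply Lemma 4 with $p=\nabla\psi_j(\theta)$. This gives
$$\mathcal E(\theta)=\frac{\mu_\theta}{Jn^2}\sum_je^{-\sqrt n\psi_j(\theta)}\Big(k\big(|\nabla\psi_j(\theta)|^2_{\Gamma(\theta)}\big)+o(1)\Big)+O\big(e^{-cn^{3/4}}\big).$$
By Lemma 5, the terms with $\psi_j\le\min_i\psi_i+\kappa$ have $k\le-\kappa$. The remaining terms are smaller than the leading one by a factor $O(e^{-\kappa\sqrt n})$. Thus, uniformly on $\Theta$,
$$\mathcal E\le-cn^{-2}e^{-\rho'\sqrt n}. \tag{8}$$

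The number of Poisson points has mean $\nu\le Cn^de^{d\rho'\sqrt n/2}$. By the Chernoff bound, it exceeds $2\nu+n$ with probability at most $e^{-n}$. In that event, keep only the boundary point. This preserves (8) and gives a codebook of size $2\nu+n+1$. Letting $\rho'\downarrow\rho$ completes the proof. ∎

## D. Proof of Theorem 4

### D.1 The Radial Profile of a Codebook

Let $U$ be uniform on the unit sphere, and define
$$\varphi_d(u)=\frac1d\,\mathbb E\,\mathrm{dist}(u\sqrt d\,U,\mathcal C)^2,\qquad u\ge0.$$
The functions $\sqrt{\varphi_d}$ are 1-Lipschitz. When $\varphi_d\to\varphi$ pointwise, we call $\varphi$ the *profile*, and in this appendix we write $f(t)=\varphi(\sqrt t)$.

Suppose that $V$ is independent of $\mathcal C$, that $|V|/\sqrt d\to u$ in $L^2$, and that either $V$ or $\mathcal C$ has a rotation-invariant law. Since the distance to a set is 1-Lipschitz,
$$\tfrac1d\,\mathbb E\,\mathrm{dist}(V,\mathcal C)^2\to\varphi(u). \tag{9}$$

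**Lemma 7.** *Consider a sequence satisfying (3) with profile $\varphi$. Let $|\theta|^2/d\to s$ and $r=\sqrt{1+s}$. Suppose that either $\theta$ is uniform on its sphere, or $\theta$ is fixed and $\mathcal C$ is rotation-invariant. Every subsequence has a further subsequence along which the limits*
$$y=\lim\frac{\mathbb E[\hat W\cdot W]}{dr},\qquad A=\lim\frac{\mathbb E|\hat W|^2}d$$
*exist and the following statements hold.*

*(a) The parabola $q(u)=u^2-2yu+A$ satisfies $q\ge\varphi$ on $[0,\infty)$ and $q(r)=\varphi(r)$.*

*(b) The normalized risk converges to*
$$s+A-\frac{2ys}r=\frac s{1+s}+q(s/r). \tag{10}$$

*(c) If $f$ is differentiable at $t=1+s$, this limit equals $1+f(t)-2f'(t)$.*

*Proof.* By (3) and (9), $\mathbb E|\hat W|^2/d$ is bounded. Pass to a subsequence along which $A$, $m_1=\lim\mathbb E[\hat W\cdot\theta]/d$ and $m_2=\lim\mathbb E[\hat W\cdot\xi]/d$ exist. Then $m_1+m_2=ry$.

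The assumptions on $\xi$ imply $|\xi|/\sqrt d\to1$ in $L^2$. By spherical symmetry, $V=\alpha\theta+\lambda\xi$ satisfies $|V|/\sqrt d\to\sqrt{\alpha^2s+\lambda^2}$ in $L^2$. Since $\mathrm{dist}(V,\mathcal C)\le|V-\hat W|$, (9) gives
$$f(\alpha^2s+\lambda^2)\le\alpha^2s+\lambda^2-2\alpha m_1-2\lambda m_2+A.$$
By (3), equality holds at $\alpha=\lambda=1$. Taking $\alpha=\lambda=u/r$ proves (a).

On the curve $\alpha^2s+\lambda^2=r^2$, the function $\alpha m_1+\lambda m_2$ is maximal at $(1,1)$. Thus $m_1=sm_2$, so $m_1=ys/r$. This proves (b).

For (c), tangency gives $q'(r)=\varphi'(r)$, that is, $f'(t)=1-y/r$. Substitute this and $f(t)=r^2-2yr+A$. ∎

### D.2 Converse

Pass to a subsequence along which the worst-case normalized risk converges to its lower limit $E$, which we may assume finite. The risk at $\theta=0$ bounds $\varphi_d(0)$, so along a further subsequence a profile exists. For each $s\in[0,B]$, Lemma 7 provides a parabola $q_s$ for which (10) is at most $E$.

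By Lemma 1 and (9),
$$f(t)\ge\varepsilon t\qquad\text{for all }t\ge0. \tag{11}$$
Let $(y,A)$ be the coefficients of $q_0$. The inequality $q_0(u)\ge\varepsilon u^2$ and the risk at $s=0$ give
$$\frac{(y^+)^2}{1-\varepsilon}\le A\le E. \tag{12}$$
Since $B/b=\sqrt{t_0}$, the risk at $s=B$ gives
$$f(t_0)\le q_B(\sqrt{t_0})\le E-\frac B{1+B}. \tag{13}$$

**Case $t_0\le1$.** The affine function $q_B-q_0$ is nonnegative at $1$ and nonpositive at $b$. It is therefore nonnegative at $\sqrt{t_0}$. Now (12) and (13) give
$$E\ge\frac{(y^+)^2}{1-\varepsilon}+(B-2y\sqrt{t_0})^+.$$
The right side is minimized at $y_*=\min\{(1-\varepsilon)\sqrt{t_0},\,b/2\}$, where it equals (4).

**Case $t_0>1$.** The function $f$ is locally Lipschitz. By Lemma 7(c), $2f'\ge f+1-E$ almost everywhere on $[1,1+B]$. Hence $e^{-t/2}(f(t)+1-E)$ is nondecreasing there. By (13), $f(t_0)+1-E\le2g(t_0)$. Therefore
$$E\ge1+f(t)-2g(t)\qquad\text{for }1\le t\le t_0. \tag{14}$$

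If $\varepsilon\ge g(t_0)$, use (11) and (14) at $t=t_0$. This gives $E\ge\mathcal R_0=\mathcal R$.

If $g(1)\le\varepsilon<g(t_0)$, use them at the point $t_1$ where $g(t_1)=\varepsilon$. This gives
$$E\ge1+\varepsilon t_1-2\varepsilon=\mathcal R_0+\int_{t_1}^{t_0}(g-\varepsilon)\,dt=\mathcal R.$$

If $\varepsilon<g(1)$, insert $f(1)=1-2y+A$ in (14). Together with (12), this gives
$$E\ge\frac{(y^+)^2}{1-\varepsilon}+2(1-g(1)-y)^+.$$
Since $1-g(1)<1-\varepsilon$, the right side is minimized at $y=1-g(1)$. So $E\ge(1-g(1))^2/(1-\varepsilon)$, which equals (4) in this range.

### D.3 Achievability

**Lemma 8.** *Let $\mathcal K$ be a nonempty compact set of pairs $(y,A)$ with $0\le y\le\sqrt{(1-\varepsilon)A}$. There are rotation-invariant codebooks of size $e^{dR}$ with profile*
$$\varphi(u)=\min_{(y,A)\in\mathcal K}(u^2-2yu+A).$$

*Proof.* Suppose first that $\mathcal K$ is finite and both inequalities are strict. For each pair, put $z=y/\sqrt A$ and draw $\lceil(1-z^2)^{-d/2}\rceil$ independent uniform points on the sphere of radius $\sqrt{dA}$.

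For $z'\in(0,1)$, a spherical cap of cosine $z'$ has measure $(1-z'^2)^{d/2}e^{o(d)}$. The largest cosine between the drawn points and a fixed direction therefore converges to $z$ in probability. This gives the stated profile. The total number of points is eventually below $e^{dR}$.

In general, approximate $\mathcal K$ in Hausdorff distance by such finite sets and take a diagonal sequence. ∎

We will use the following fact. For fixed $y\ge0$ and $A$, expression (10) equals $r^2-1+A-2y(r-1/r)$, which is convex in $r$.

**Case $t_0\le1$.** Take the single pair $(y_*,y_*^2/(1-\varepsilon))$. By convexity, the limiting risk is largest at $s=0$ or $s=B$. The larger of these two values is (4).

**Case $t_0>1$.** On $[1,t_0]$, define
$$p(t)=\max\{\varepsilon,g(t)\},\qquad\bar f(t)=\varepsilon+\frac{(p(1)-\varepsilon)^2}{1-\varepsilon}+\int_1^tp,$$
$$y(t)=\sqrt t\,(1-p(t)),\qquad A(t)=\bar f(t)+t-2tp(t).$$
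Note that $(1+t)g(t)<1$ on this interval.

The function $y$ is positive and increasing. This is clear where $p=\varepsilon$. Where $p=g$, it follows from $2\sqrt t\,y'=1-(1+t)g$.

Next, consider
$$A-\frac{y^2}{1-\varepsilon}=\bar f-t\Big(\varepsilon+\frac{(p-\varepsilon)^2}{1-\varepsilon}\Big).$$
This vanishes at $t=1$. Its derivative is zero where $p=\varepsilon$, and is $(g-\varepsilon)(1-(1+t)g)/(1-\varepsilon)\ge0$ elsewhere. So Lemma 8 applies to $\mathcal K=\{(y(t),A(t)):1\le t\le t_0\}$.

Direct differentiation gives $A'=2\sqrt t\,y'$, and hence
$$\partial_t\big(u^2-2y(t)u+A(t)\big)=2y'(t)(\sqrt t-u).$$
The minimum over $t$ is therefore attained at the point of $[1,t_0]$ nearest to $u^2$. It follows that the profile is $C^1$, that $f=\bar f$ on $[1,t_0]$, and that for $u\ge\sqrt{t_0}$ the profile is the parabola with coefficients $(y(t_0),A(t_0))$.

By Lemma 7, the limiting risk at $t=1+s\le t_0$ is $1+\bar f-2p$. Its derivative $p-2p'$ is either $\varepsilon$ or $0$. So it is at most
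$$1+\bar f(t_0)-2g(t_0)=\frac B{1+B}+\bar f(t_0)=\mathcal R(B,R).$$
For $t_0\le t\le1+B$, the limiting risk is convex in $r$. At $s=B$ it equals $B/(1+B)+\bar f(t_0)$ by (10). It is thus at most $\mathcal R(B,R)$ on this range as well.

In both cases, any sequence of parameters in the ball has a subsequence along which $|\theta|^2/d$ converges. The bound therefore holds for the supremum over the ball. ∎

## E. Proof of Corollary 1

The function (4) is continuous in $\varepsilon$. On its successive ranges it equals one of
$$\mathcal R_0,\qquad\frac{1+B}{4(1-\varepsilon)},\qquad1+\varepsilon t_1-2\varepsilon,\qquad\frac{(1-g(1))^2}{1-\varepsilon}.$$
Each is strictly increasing in $\varepsilon$; the third has derivative $t_1$. It suffices to solve $\mathcal R=1$.

If $B\le1$, the correction in (4) vanishes, and $\mathcal R=B-(1-\varepsilon)t_0<1$ for every $R>0$.

If $1<B\le1+\sqrt3$, then $t_0\le2$. Take $\varepsilon=B^{-2}$, so that $\mathcal R_0=1$. For $t_0>1$, the correction vanishes because $\varepsilon\ge g(t_0)$. For $t_0\le1$, it vanishes because $B\le2$.

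If $B>1+\sqrt3$, then $t_0>2$. Taking $\varepsilon=g(2)$ gives $t_1=2$ and $\mathcal R=1$. Hence $R_*=-\frac12\ln g(2)$, which is the stated formula. Moreover,
$$R_*-\ln B=\tfrac12\big(t_0/2-1-\ln(t_0/2)\big)>0.$$

Finally, at $\varepsilon=0$ the correction vanishes exactly when $B\le1$. ∎

## F. Proof of Theorem 5

**(a)** We use the notation of Appendix B, with $\hat H=\partial_w^2\Lambda(W,\theta)$. On $\mathcal A$, the penalized objective has its minimum over $\mathcal W$ at $W-\hat H^{-1}\nabla P(W)/n+O(n^{-2})$, and it grows quadratically about that point. The grid minimizer lies within $O(n^{-2})$ of it. Hence
$$u=-\hat H^{-1}\nabla P(W)/n+O(n^{-2}),\qquad\mathcal X\le a\cdot u+C|u|^2.$$

Taylor expansion gives $\hat H^{-1}a=\zeta(\theta)/\sqrt n+z$, where
$$|z|\le C|\xi|\big(|\xi|+\|\partial_w^2\Lambda(\theta,\theta)-H(\theta)\|\big).$$
In particular, $\mathbb E[|z|\mathbf 1_{\mathcal A}]\le C/n$. Expand $\nabla P(W)$ about $\theta$, and use (5) and the fact that $\zeta(\theta)$ has mean zero and covariance $\Gamma(\theta)$. Uniformly on $\Theta$,
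$$n^2\mathcal E\le-\operatorname{tr}(\Gamma\nabla^2P)+C\big(|\nabla P|+|\nabla P|^2\big)+o(1),$$
where $C$ does not depend on $P$. Take $P(w)=\alpha e^{\lambda w_1}$, choosing first $\lambda$ large and then $\alpha>0$ small. The right side is then at most $-c$ for large $n$.

**(b)** Put $\kappa=B/(1+B)$. Apply Lemma 8 to the pairs $((1-\varepsilon)v,(1-\varepsilon)v^2)$ with $0\le v\le2b$. This gives codebooks $\mathcal C'$ with profile $\varepsilon u^2$ on $[0,2b]$. Let $\mathcal C=\kappa\mathcal C'$.

The penalized minimizer is the point of $\mathcal C$ nearest to $\kappa W$. It therefore equals $\kappa\hat W'$, where $\hat W'$ is the point of $\mathcal C'$ nearest to $W$. For $\hat W'$, tangency in Lemma 7 gives $y=(1-\varepsilon)r$ and $A=(1-\varepsilon)r^2$, and so $m_1=(1-\varepsilon)s$. The limiting risk of $\kappa\hat W'$ is
$$s+(1-\varepsilon)\big(\kappa^2(1+s)-2\kappa s\big).$$
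This is increasing in $s$, and at $s=B$ it equals $B-(1-\varepsilon)t_0=\mathcal R_0(B,R)$. The subsequence argument at the end of Appendix D gives convergence of the supremum. ∎
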